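# POLYNOMIALLY MANY ACTIVE SETS FOR THE CONSTANT-STEP EULER DISCRETIZATION OF ANALYTIC OPTIMAL CONTROL PROBLEMS WITH REGULAR FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the active sets of the Euler discretization, with $N$ equal steps, of an optimal control problem with analytic data and any number of first-order state constraints and mixed constraints. We assume, on a compact set, linear independence of the active constraints with respect to the control and the strengthened Legendre–Clebsch condition. Along the discrete extremals that stay in this set and whose controls have small jumps, the number of changes of the active constraints is bounded independently of $N$. No second-order sufficient condition, strict complementarity or hypothesis on the arcs is needed.

On a fixed horizon, these extremals therefore realize only polynomially many of the exponentially many active sets. For strongly convex linear-quadratic problems of this class satisfying Slater's condition on a compact convex set of initial states, the solution has polynomially many affine pieces, and every straight homotopy between two of these states has polynomially many breakpoints. The degree of the polynomial can be arbitrarily large, even for a single homotopy. The bound on the number of changes fails for variable steps and for $C^\infty$ data.

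**Key words.** Optimal control, state constraints, Euler discretization, junction points, homotopy methods, explicit model predictive control.

**AMS subject classifications.** 49M25, 49K15, 65K10, 90C20, 90C31.

## 1. Introduction, discussion of literature

The solution of a discretized optimal control problem comes with a combinatorial object: the list of the constraints that are active at each node. This list is used to guess the sequence of arcs that a shooting method requires. Its changes along a homotopy are the steps of parametric active-set methods [7]. The number of lists that occur as the initial state varies governs the size of an explicit predictive control law [3]. With $r$ constraints and $N$ steps there are about $2^{rN}$ candidates, and we ask how many can occur when the mesh is refined.

For first-order state constraints, the Euler scheme was analyzed by Dontchev and Hager [6]. Bonnans and Festa [4] obtained a first-order estimate in the uniform norm by following a homotopy path of discrete problems. Under their weaker second-order condition, they have to control the active set along this path. They show that a boundary arc persists, away from its ends, when the constraint is scalar, the step is constant, there are finitely many arcs and the multiplier is uniformly positive on them [4, Lemma A.1]; see [5] for the continuous problem. They leave open the case of vector constraints.

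Error estimates alone do not answer our question. Where both a constraint and its multiplier are small, an arbitrarily small error can change the active set at every node. For the same reason, the answer does not follow from finiteness theorems in continuous time, such as those for bang-bang controls [17], for geodesics around one analytic obstacle [1], or for strongly regular differential variational systems [15].

For general parametric linear and quadratic programs, a homotopy path can have exponentially many breakpoints [14, 8, 12]. In predictive control the general bound on the number of affine pieces is exponential as well [3]. The family of optimal active sets is studied in [13], iteration counts for a given instance can be certified as in [2], and the growth of the number of pieces under mesh refinement is observed in [11]. We know of no published polynomial bound for this growth.

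We prove three results.

1. For analytic data, independent constraints and a constant step, and under the strengthened Legendre–Clebsch condition, bounded discrete extremals with small control jumps have at most $C(1+T)$ junctions on a horizon $T$ (Theorem 2.2). Vector state constraints and mixed constraints may be present together, and the extremals may be degenerate or nonoptimal.
2. For strongly convex linear-quadratic problems of this class with Slater's condition and a fixed horizon, explicit solutions and homotopy paths have polynomially many pieces (Theorem 2.3).
3. No universal degree exists. With $3d$ constraints, one homotopy path can have at least a constant times $N^d$ breakpoints (Theorem 2.4).

The constants in the upper bounds are not explicit. We do not treat constraints of higher order; at order three the continuous solution itself may have infinitely many junctions [16].

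Several ideas are borrowed. Combining a Noetherian argument with a chain of differential inequalities goes back to Sussmann [17]. The sign argument giving Lipschitz bounds is in the spirit of [9, 6]. The Lyapunov function of Section 5 is modeled on Weiss's monotonicity formula for the obstacle problem [18]. The lower bound uses nested oscillations, as in [14, 8, 12], but here they are generated by the discretization error of one fixed problem.

### 1.1. Structure of the paper

Section 2 states the hypotheses and results. Section 3 derives the bound for homotopy paths from the bound on junctions. Section 4 reduces the latter to a model problem, which is analyzed in Section 5. Section 6 contains the lower bound and two counterexamples. An appendix proves two facts on polynomials.

### 1.2. Notations

We write $0\le a\perp b\ge0$ when $a_i\ge0$, $b_i\ge0$ and $a_ib_i=0$ for all $i$. Costates and multipliers are row vectors when they multiply the data. An index set used as a subscript selects a subvector or a submatrix.

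In Sections 4, 5 and the appendix, an *interval* $\mathcal K$ is a finite set of consecutive integers. *Boundedly many* refers to a bound that depends neither on the step, nor on the interval, nor on the sequences considered.

## 2. The continuous problem and its discretization

Consider the problem

$$
(\mathcal P)\quad\left\{\begin{array}{l}
\text{Minimize }\phi(y(T))\ \text{ subject to }\ \dot y=f(u,y),\quad y(0)=y^0,\\
c_i(u,y)\le0\ \ (i\in I_c),\qquad g_i(y)\le0\ \ (i\in I_g),
\end{array}\right.
$$

where $u(t)\in\mathbb R^m$ and $y(t)$ lies in an open set $Y\subset\mathbb R^n$. The sets $I_c$, $I_g$ are disjoint and have $r$ elements in total. Time, parameters and a running cost can be included in the state. We assume:

**(A0)** The maps $f$ and $c$ are real analytic on $\mathbb R^m\times Y$, and $g$ is real analytic on $Y$.

Set $g^{(1)}(u,y):=g'(y)f(u,y)$ and $H[p,\mu](u,y):=pf(u,y)+\mu c(u,y)$.

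### 2.1. Discrete version

Let $h=T/N$ and $t_k=kh$. Problem $(\mathcal P_h)$ is obtained by applying the Euler scheme to the state equation and imposing the constraints at the nodes.

**Definition 2.1.** *A discrete extremal is a solution, with $g(y_k)\le0$ for $0\le k\le N$, of*

$$
\begin{aligned}
&y_{k+1}=y_k+hf(u_k,y_k),\quad H_u(x_k)=0,\quad 0\le-c(u_k,y_k)\perp\mu_k\ge0&&(0\le k<N),\\
&p_k=p_{k+1}+hH_y(x_k)+h\nu_kg'(y_k),\quad 0\le-g(y_k)\perp\nu_k\ge0&&(0<k<N),
\end{aligned}\tag{2.1}
$$

*where $x_k:=(u_k,y_k,p_{k+1},\mu_k)$. Let $\mathcal A_k$ be the set of constraints that vanish at node $k$, with only state constraints considered at $k=N$. The sequence $(\mathcal A_0,\dots,\mathcal A_N)$ is the active pattern. A junction is an index $k$ such that $\mathcal A_k\ne\mathcal A_{k-1}$.*

These are the optimality conditions of $(\mathcal P_h)$ without the endpoint conditions, which play no role in the bound on junctions. The *status* of a constraint at a node is "active" or "inactive".

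Let $K$ be a compact set of points $x=(u,y,p,\mu)$ with $y\in Y$. An extremal *stays in $K$* if all the $x_k$ belong to $K$. We assume:

**(A1)** At each point of $K$, the vectors $\nabla_uc_i$ with $c_i=0$ and $\nabla_ug_i^{(1)}$ with $g_i=0$ form a linearly independent family.

**(A2)** At each point of $K$, the matrix $H_{uu}$ is positive definite.

We sometimes use a stronger form of (A2):

**(A3)** For some $\alpha>0$ and all $(u,y,p,\mu)\in K$, the function $H[p,\mu](\cdot,y)-\alpha|\cdot|^2$ is convex on $\mathbb R^m$.

### 2.2. Linear-quadratic problems

Here we display time explicitly, fix $T$, and add a running cost $\int_0^T\ell\,dt$, discretized as $h\sum_{k<N}\ell(t_k,u_k,y_k)$. The initial state ranges over a compact convex set $\Theta$.

**(A4)** The following conditions hold.

- The maps $f,c,g$ are affine in $(u,y)$, and $\ell$ is a quadratic polynomial in $(u,y)$. Their coefficients are analytic in $t$ near $[0,T]$, and $c_u$ is constant.
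- The function $\phi$ is convex quadratic, and $\ell(t,\cdot,\cdot)-\alpha|u|^2$ is convex for some $\alpha>0$ and all $t\in[0,T]$.
- The independence in (A1) holds at all $(t,u,y)$ with $t\in[0,T]$, $c\le0$ and $g\le0$.
- (Slater) For each $y^0\in\Theta$, some continuous control satisfies all the constraints strictly on $[0,T]$.

A *homotopy path* is the solution of $(\mathcal P_h)$ as $y^0$ runs through a segment of $\Theta$. A *breakpoint* is an interior point of the segment near which the path is not affine.

### 2.3. Main results

**Theorem 2.2.** *Let (A0)–(A2) hold. There exist $\delta>0$ and $C$, depending only on $f,c,g,K$, with the following property. If $h\le\delta$, every discrete extremal that stays in $K$ and satisfies*

$$|u_k-u_{k-1}|\le\delta,\qquad 0<k<N,\tag{2.2}$$

*has at most $L:=\lfloor C(1+T)\rfloor$ junctions. All these extremals together have at most $2^{r(L+1)}(N+1)^L$ active patterns. Under (A3), condition (2.2) can be omitted.*

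Condition (2.2) holds for small $h$ whenever the discrete controls converge uniformly to a continuous function. In particular, for analytic data and a constant step, the theorem applies to the solutions considered in [4, Thm. 2.6].

**Theorem 2.3.** *Let (A4) hold. There exist $N_0$, $C$ and $L$ such that, for $N\ge N_0$, problem $(\mathcal P_h)$ has a unique solution for each $y^0\in\Theta$, and:*

(i) *$\Theta$ is partitioned into at most $CN^L$ convex sets, on each of which the active pattern is constant and the solution is affine in $y^0$;*

(ii) *every homotopy path has at most $CN^L$ breakpoints.*

**Theorem 2.4.** *For every $d\ge1$ there is a problem satisfying (A4), with $3d$ constraints, coefficients polynomial in $t$, and $\Theta$ a segment, whose homotopy path has at least*

$$(N-1)\lfloor N/2\rfloor^{d-1}$$

*breakpoints for every $N\ge2$. The same controls solve a problem whose only constraints are $3d$ independent first-order state constraints, active at the initial time.*

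## 3. Homotopy path

We first show how Theorem 2.2, which is proved in the next two sections, bounds the number of breakpoints.

*Proof of Theorem 2.3.* (a) *Uniform bounds.* A strictly feasible continuous control for $y^0$, sampled at the nodes, remains strictly feasible for nearby initial states and small $h$. By compactness of $\Theta$ there is $\kappa>0$ such that, for large $N$ and all $y^0\in\Theta$, some discrete trajectory of bounded cost has all its constraints at most $-\kappa$.

The cost is uniformly strongly convex in the control. Hence the solution is unique, and $h\sum|u_k|^2$, $\max|y_k|$ and the optimal value are bounded. Multipliers exist because the constraints are affine, and the solution minimizes the Lagrangian. Comparison with the strictly feasible trajectory gives

$$h\sum_k|\mu_k|+h\sum_k|\nu_k|\le C.$$

The costate equation and Gronwall's lemma now bound $p_k$.

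Next, $u_k$ minimizes a uniformly strongly convex quadratic with bounded coefficients over the nonempty polyhedron $\{u: c(t_k,u,y_k)\le0\}$. Since $c_u$ is constant, Hoffman's bound [10] shows that the distance from $0$ to this polyhedron is at most $C|c(t_k,0,y_k)|$. So $u_k$ is bounded. By stationarity $\mu_kc_u$ is bounded, and so is $\mu_k$, since the active rows of $c_u$ are independent.

(b) *Counting patterns.* Add time and the running cost to the state. The costate of time is bounded by (a), and that of the cost equals $1$. All the solutions thus stay in one compact set of feasible points on which (A1) and (A3) hold. By Theorem 2.2 they have at most $CN^L$ patterns.

(c) *Convexity.* Take two initial states whose solutions have the same pattern. A convex combination of the solutions and their multipliers satisfies the optimality conditions for the combined initial state, and has that same pattern. So each pattern occurs on a convex set, on which the solution is affine. This proves (i). A segment meets each of these sets in a connected set, which gives (ii). □

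## 4. Regularity and normal form of the discrete extremals

Consider a discrete extremal that stays in $K$. Set $z_k:=-g(y_k)$, and define vectors indexed by $I_c\cup I_g$:

$$
\zeta_k:=\Big(-c(u_k,y_k),\ \frac{z_{k+1}-z_k}h\Big),\qquad a_k:=\frac{\zeta_k-\zeta_{k-1}}h,\qquad \sigma_k:=\Big(\frac{\mu_{k-1}-\mu_k}h,\ \nu_k\Big).
$$

They satisfy

$$a_{k,i}\,\sigma_{k,i}\ge0\quad\text{for all }i\text{ and }0<k<N.\tag{4.1}$$

Indeed, for $i\in I_c$ the product equals $h^{-2}(\zeta_{k,i}\mu_{k-1,i}+\zeta_{k-1,i}\mu_{k,i})$. For $i\in I_g$, if $\nu_{k,i}>0$ then $z_{k,i}=0$, so $h^2a_{k,i}=z_{k+1,i}+z_{k-1,i}\ge0$.

**Lemma 4.1.** *Under (A0), (A1) and (A3), $|u_k-u_{k-1}|=O(\sqrt h)$.*

*Proof.* The costate equation bounds $h\nu_kg'(y_k)$. Multiplying by $f_u$ and using (A1), which is uniform on $K$ by compactness, we bound $h\nu_k$.

Write $f_k$, $c_k$ for the values at $(u_k,y_k)$. By (A3), $u_k$ minimizes the Hamiltonian of node $k$ with quadratic growth. Compare it with $u_{k-1}$, do the converse at node $k-1$, and add. Since $y_k-y_{k-1}=O(h)$,

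$$2\alpha|u_k-u_{k-1}|^2\le h\nu_kg'(y_k)(f_k-f_{k-1})+(\mu_{k-1}-\mu_k)(c_k-c_{k-1})+O(h).$$

The right-hand side equals $-h^2\sigma_k\cdot a_k+O(h)$, and we conclude by (4.1). □

### 4.1. The step map

All the $x_k$ belong to the compact set

$$K_0:=\{x\in K:\ g\le0,\ \ 0\le-c\perp\mu\ge0\}.$$

Fix $\bar x\in K_0$, and let $I$ be the set of constraints active at $\bar x$. Near $\bar x$ the other constraints are inactive and their multipliers vanish, so we restrict $\zeta,a,\sigma$ to $I$.

Let $G(u,y)$ be the matrix with rows $D_uc_i$ and $D_ug_i^{(1)}$, $i\in I$. By (A1) and (A2), the matrix $M:=GH_{uu}^{-1}G^\top$, evaluated at $\bar x$, is symmetric positive definite.

Given $s\in\mathbb R^I$, extend it by zero and call its two blocks $s_c$ and $s_g$. Consider the following equations for $x^+$:

$$
\begin{aligned}
y^+&=y+hf(u,y),&\mu^+&=\mu-s_c,\\
p&=p^++hH_y(x^+)+s_gg'(y^+),\qquad&H_u(x^+)&=H_u(x).
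\end{aligned}
$$

For $s=0$ and $h=0$ they are solved by $x^+=x$, and the Jacobian in $x^+$ is invertible by (A2). They therefore define an analytic map $x^+=X(x,s,h)$ near $(\bar x,0,0)$, with $X(x,0,0)=x$.

We also have $\zeta_k=Z(x_k,h)$ with $Z$ analytic, because

$$\frac{g(y+hf)-g(y)}h=\int_0^1g'(y+thf)f\,dt.$$

Set $\Gamma(x,s,h):=Z(X(x,s,h),h)-Z(x,h)$. Differentiating in $s$ at $(\bar x,0,0)$ gives $dy^+=0$ and $H_{uu}\,du^+=G^\top ds$. Hence

$$\Gamma(x,0,0)=0,\qquad D_s\Gamma(\bar x,0,0)=-M.\tag{4.2}$$

**Lemma 4.2.** *There exist a ball $B$ centered at $\bar x$, $\delta>0$ and $C$ such that, if $x_{k-1}\in B$, $h\le\delta$ and $|u_k-u_{k-1}|\le\delta$, then*

$$x_k=X(x_{k-1},h\sigma_k,h),\qquad|\sigma_k|\le C,\qquad|x_k-x_{k-1}|\le Ch.$$

*Proof.* For small $B$ and $\delta$, the multipliers $\mu_{k-1},\mu_k,\nu_k$ are supported in $I$. Subtracting the two stationarity conditions and using the costate equation gives

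$$h\,G(u_k,y_k)^\top\sigma_k=O(\delta).$$

So $h\sigma_k$ and $x_k-x_{k-1}$ are $O(\delta)$. The first assertion follows from local uniqueness in the implicit function theorem.

Consequently $ha_k=\Gamma(x_{k-1},h\sigma_k,h)$. By (4.2), $|a_k+M\sigma_k|\le\eta|\sigma_k|+C$, where $\eta$ is as small as we wish for small $B$ and $\delta$. Take the scalar product with $\sigma_k$ and use (4.1) to obtain $|\sigma_k|\le C$. The last bound follows from $X(x,0,0)=x$. □

### 4.2. Elimination of the constraints of known status

Let $J\subset I$. By (4.2), the equations $\Gamma_J(x,s,h)=0$, $s_{I\setminus J}=0$ have a locally unique analytic solution $s$. It vanishes for $h=0$, so it has the form $h\Lambda^J(x,h)$ with $\Lambda^J$ analytic. Set

$$X^J(x,h):=X(x,h\Lambda^J(x,h),h),\qquad (D_J\psi)(x,h):=\frac{\psi(X^J(x,h),h)-\psi(x,h)}h.$$

Since $X^J(x,0)=x$, the operator $D_J$ maps analytic germs at $(\bar x,0)$ to analytic germs.

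For $\emptyset\ne U\subset J$, define

$$A:=\big((M_{JJ})^{-1}\big)_{UU},\qquad\psi^l:=D_J^l\Lambda^J_U\quad(l\ge0).$$

The matrix $A$ is symmetric positive definite. The ring of analytic germs is Noetherian, so the ideals generated by the components of $\psi^0,\dots,\psi^l$ stabilize as $l$ grows. Thus, for some $q\ge1$,

$$|\psi^q|\le C\sum_{l<q}|\psi^l|\quad\text{near }(\bar x,0).\tag{4.3}$$

Since $h$ is one of the variables of these germs, neither $q$ nor $C$ depends on it.

**Lemma 4.3.** *Let $\eta>0$. If $B$ and $\delta$ are small enough, the following holds. Suppose that for all $k$ in an interval $\mathcal K$ the hypotheses of Lemma 4.2 are satisfied, and*

$$\sigma_{k,I\setminus J}=0,\qquad a_{k,J\setminus U}=0.\tag{4.4}$$

*Set $\lambda^l_k:=\psi^l(x_{k-1},h)$. Then, for $k\in\mathcal K$,*

$$|Aa_{k,U}+\sigma_{k,U}-\lambda_k^0|\le\eta|\lambda_k^0|,\tag{4.5}$$

$$\Big|\frac{\lambda^l_{k+1}-\lambda^l_k}h-\lambda_k^{l+1}\Big|\le C_0|\lambda^0_k|\quad(l<q),\qquad|\lambda^q_k|\le C_0\sum_{l<q}|\lambda^l_k|,\tag{4.6}$$

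*with $C_0$ independent of $h$ and of the extremal.*

*Proof.* Write $\Lambda:=\Lambda^J(x_{k-1},h)$. We have

$$ha_{k,J}=\Gamma_J(x_{k-1},h\sigma_k,h)-\Gamma_J(x_{k-1},h\Lambda,h).$$

The mean value formula gives $a_{k,J}=M_k(\Lambda-\sigma_k)_J$, with $M_k$ as close to $M_{JJ}$ as we wish. By (4.4),

$$(M_k^{-1})_{UU}\,a_{k,U}+\sigma_{k,U}=\lambda^0_k.$$

Taking the scalar product with $a_{k,U}$ and using (4.1) yields $|a_{k,U}|\le C|\lambda^0_k|$. This implies (4.5).

It also implies $|\Lambda-\sigma_k|\le C|\lambda^0_k|$, and hence

$$|x_k-X^J(x_{k-1},h)|\le Ch|\lambda_k^0|.$$

The first part of (4.6) follows because the $\psi^l$ are locally Lipschitz. The second part is (4.3). □

### 4.3. Reduction to a model problem

We need two further results. The first is proved in Appendix A.

**Proposition 4.4.** *Let $\varepsilon>0$, and let (4.6) hold on an interval $\mathcal K$ with $h\,\#\mathcal K\le1$. Then $\mathcal K$ splits into intervals on each of which*

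$$|\lambda_k^0-P(k)|\le\varepsilon|P(k)|$$

*for some vector polynomial $P$ of degree less than $q$. Their number is bounded in terms of $q$, $\#U$, $C_0$ and $\varepsilon$.*

The second concerns a system with unit step. Let $U_c:=U\cap I_c$ and $U_g:=U\cap I_g$.

**Definition 4.5.** *A model solution on $\mathcal K$, with matrix $A$ and right-hand side $\lambda$, is a family of sequences such that, for $k\in\mathcal K$ and $l\in\{k-1,k\}$,*

$$
\begin{aligned}
&Aa_k+\sigma_k=\lambda_k,\qquad a_k=\zeta_k-\zeta_{k-1},\\
&\sigma_{k,i}=\mu_{k-1,i}-\mu_{k,i},\qquad 0\le\zeta_{l,i}\perp\mu_{l,i}\ge0&&(i\in U_c),\\
&\zeta_{l,i}=z_{l+1,i}-z_{l,i},\qquad z_{k\pm1,i}\ge0,\qquad 0\le z_{k,i}\perp\sigma_{k,i}\ge0&&(i\in U_g).
\end{aligned}
$$

*Constraint $i$ is active at $k$ if $\zeta_{k,i}=0$ (for $i\in U_c$) or $z_{k,i}=0$ (for $i\in U_g$). A subinterval is settled if at least one $i\in U$ has constant status on it.*

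**Proposition 4.6.** *For every symmetric positive definite $A$ and every $q$ there exist $\varepsilon>0$ and $C$ with the following property. If a model solution satisfies $|\lambda_k-P(k)|\le\varepsilon|P(k)|$ on $\mathcal K$, with $P$ a polynomial of degree less than $q$, then $\mathcal K$ splits into at most $C$ settled intervals.*

This is proved in Section 5.

*Proof of Theorem 2.2.* Fix $\bar x\in K_0$. There are finitely many pairs $(J,U)$. Let $\varepsilon\le1$ be admissible in Proposition 4.6 for all of them, and choose $B$ and $\delta$ so that Lemma 4.3 holds for all of them with $\eta=\varepsilon/3$.

Consider an interval $\mathcal K\subset\{1,\dots,N-1\}$ with $h\,\#\mathcal K\le1$ and $x_{k-1}\in B$ for $k\in\mathcal K$. We prove the following claim by induction on $\#U$: *if every constraint of $I\setminus U$ has constant status on $\mathcal K$, then $\mathcal K$ contains boundedly many junctions.* This is clear for $U=\emptyset$.

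Otherwise, let $J$ consist of $U$ and the active constraints of $I\setminus U$. After the two endpoints of $\mathcal K$ are removed, (4.4) holds. The $U$-components of

$$(z/h^2,\ \zeta/h,\ \mu/h,\ a,\ \sigma)$$

form a model solution with right-hand side $\lambda_k:=Aa_{k,U}+\sigma_{k,U}$.

Apply Proposition 4.4 with $\varepsilon/3$. By (4.5), Proposition 4.6 applies on each resulting piece. We obtain boundedly many intervals, on each of which one more constraint has constant status. The induction hypothesis proves the claim. We use it with $U=I$.

Now cover $K_0$ by finitely many of the balls $B$ with their radii halved, and take the smallest $\delta$. By Lemma 4.2, $|x_k-x_{k-1}|\le Ch$ along the whole extremal. So there is $\tau_0\in(0,1)$ such that any portion of duration at most $\tau_0$ stays in one of the balls $B$. This gives at most $C(1+T)$ junctions.

A pattern is determined by at most $L$ junctions and $L+1$ subsets of the constraints, which gives the count of patterns. The last assertion follows from Lemma 4.1, after a further restriction on $h$. □

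## 5. Analysis of the model problem

Let $\alpha$ now denote the smallest eigenvalue of $A$. As in (4.1), model solutions satisfy $a_k\cdot\sigma_k\ge0$. Therefore

$$\alpha|a_k|^2\le\lambda_k\cdot a_k,\qquad|a_k|+|\sigma_k|\le C|\lambda_k|.\tag{5.1}$$

A single point is a settled interval, so we may discard boundedly many points at any stage. We use two more observations.

*Sign test.* If one coordinate of $(\zeta_k,\mu_k)$ keeps a strict sign on an interval, then that interval without its first point is settled. This is clear for $i\in U_c$. For $i\in U_g$, each of the inequalities $\zeta_{k,i}<0$ and $\zeta_{k-1,i}>0$ implies $z_{k,i}>0$.

*Symmetries.* Model solutions can be translated in $k$ and multiplied by positive constants. They can also be reflected. Let $S$ be the diagonal matrix with entries $-1$ on $U_c$ and $1$ on $U_g$. Then

$$\tilde z_k=z_{-k},\quad\tilde\mu_k=\mu_{-k-1},\quad\tilde\zeta_k=-S\zeta_{-k-1},\quad\tilde\sigma_k=S\sigma_{-k}$$

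is a model solution with matrix $SAS$ and right-hand side $S\lambda_{-k}$. Settled intervals correspond, up to one endpoint.

### 5.1. A monotone quantity

**Lemma 5.1.** *For each unit vector $b$ there exist $\varepsilon,c_0>0$ and a linear form $\omega$ with the following property. Suppose $\lambda_k=w_k(b+e_k)$ on $\mathcal K$, with $w_k>0$ and $|e_k|\le\varepsilon$. Then $\mathcal K$ splits into at most three intervals, each of which is settled or satisfies*

$$\omega_k-\omega_{k-1}\ge c_0w_k,\qquad\text{where }\omega_k:=\omega(\zeta_k,\mu_k).\tag{5.2}$$

*Proof.* Let $b_*$ be the smallest nonzero $|b_i|$, and take $\varepsilon\le b_*/2$. If $b_i\ne0$ for some $i\in U_c$, set

$$\omega_k:=\operatorname{sign}(b_i)\big((A\zeta_k)_i-\mu_{k,i}\big).$$

Its increment is $\operatorname{sign}(b_i)\lambda_{k,i}\ge w_kb_*/2$, so (5.2) holds throughout.

Otherwise $b$ is supported in $U_g$, and we set $\omega_k:=b\cdot\zeta_k$. Its increment $b\cdot a_k$ is the second difference of $b\cdot z_k$. Call $k$ *exceptional* if $b\ge0$ and $b\cdot z_k=0$.

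If $k$ is not exceptional, there is $i\in U_g$ with either $b_i<0$, or $b_i>0$ and $\sigma_{k,i}=0$. In both cases

$$|(Aa_k)_i|=|\lambda_{k,i}-\sigma_{k,i}|\ge w_kb_*/2,$$

so $|a_k|\ge c_1w_k$ with $c_1:=b_*/(2\|A\|)$. For $\varepsilon\le\alpha c_1/2$, (5.1) gives

$$w_k\,b\cdot a_k\ge\alpha|a_k|^2-\varepsilon w_k|a_k|\ge\tfrac12\alpha c_1^2w_k^2,$$

which is (5.2).

At an exceptional index, $b\cdot a_k=b\cdot z_{k+1}+b\cdot z_{k-1}\ge0$. If such indices exist, the sequence $b\cdot z_k$ is thus convex and nonnegative, and they form its zero set, which is an interval. Every constraint in the support of $b$ is active on that interval. □

### 5.2. A Lyapunov function in logarithmic time

An interval of positive integers is *short* if its maximum is at most twice its minimum.

**Lemma 5.2.** *For each unit vector $b$ and integer $j\ge0$ there exists $\varepsilon>0$ with the following property. Let $\mathcal K$ consist of positive integers, and suppose that $\lambda_k=k^j(b+e_k)$ with $|e_k|\le\varepsilon$. Then $\mathcal K$ splits into boundedly many intervals, each of which either is settled, or is short and satisfies (5.2) with $w_k=k^j$.*

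*Proof.* By Lemma 5.1 we may assume (5.2) on all of $\mathcal K$. Put $\gamma:=j+1$ and $\beta:=j+2$. The constants $C$ and those in $O(\cdot)$ depend only on $A,b,j$, and not on $\varepsilon$. The subscripts $c$ and $g$ select the blocks $U_c$ and $U_g$.

(a) *Growth bounds.* Let $k_0$ be the first index by which every constraint has changed status within $\mathcal K$. The part of $\mathcal K$ before $k_0$ is settled. If $k_0$ does not exist, all of $\mathcal K$ is settled.

If $i\in U_c$ changes status between $k-1$ and $k$, then $\zeta_i$ vanishes at one of these indices and $\mu_i$ at the other. By (5.1), $|\zeta_{k,i}|+|\mu_{k,i}|\le Ck^j$.

If $i\in U_g$ is active at $k$, then $\zeta_{k-1,i}\le0\le\zeta_{k,i}$, and so

$$z_{k,i}=0,\qquad|\zeta_{k-1,i}|+|\zeta_{k,i}|=a_{k,i}\le Ck^j.\tag{5.3}$$

Summing (5.1) from these indices, we get for $k\ge k_0$

$$|\zeta_k|+|\mu_k|\le Ck^\gamma,\qquad|z_k|\le Ck^\beta.$$

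The increment of $(A\zeta_k)_c-\mu_k$ is $\lambda_{k,c}$. Hence

$$(A\zeta_k)_c-\mu_k=k^\gamma\big(b_c/\gamma+O(\varepsilon+k_0/k)\big).$$

The indices with $k_0\le k<k_0/\varepsilon$ form boundedly many short intervals, which we set aside. From now on $k\ge k_0/\varepsilon\ge1/\varepsilon$.

(b) *Rescaling.* Interpolate $z,\zeta,\mu$ linearly between integers, and put $\sigma(t):=\sigma_k$ on $(k-1,k)$. As functions of $s=\log t$, define

$$\hat z:=t^{-\beta}z,\quad v:=t^{-\gamma}\zeta,\quad\hat\mu:=t^{-\gamma}\mu,\quad\hat\sigma:=t^{-j}\sigma_g,$$

$$\pi:=(Av)_g,\qquad\xi:=v_g-\beta\hat z.$$

All of them are bounded by $C$, and all but $\hat\sigma$ are $C$-Lipschitz in $s$. Since $1/t\le\varepsilon$, we have almost everywhere

$$\hat z'=\xi+O(\varepsilon),\qquad\pi'=b_g-\gamma\pi-\hat\sigma+O(\varepsilon).\tag{5.4}$$

By (5.3), for $i\in U_g$,

$$\hat\sigma_i>0\ \Longrightarrow\ |\hat z_i|+|v_i|=O(\varepsilon).\tag{5.5}$$

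Finally, $v_c\ge0$, $\hat\mu\ge0$, and

$$(Av)_c-b_c/\gamma=\hat\mu+O(\varepsilon),\qquad\min(v_i,\hat\mu_i)=O(\varepsilon)\quad(i\in U_c).\tag{5.6}$$

(c) *The Lyapunov function.* For $w\in\mathbb R^{U_g}$ let

$$W(w):=\min\big\{\tfrac12v\cdot Av-b_c\cdot v_c/\gamma:\ v_c\ge0,\ v_g=w\big\}.$$

The minimizer $V(w)$ is Lipschitz in $w$ and in $b_c$. The function $W$ is $\alpha$-strongly convex, and its gradient $\nabla W(w)=(AV(w))_g$ is Lipschitz. The convex conjugate $W^*$ has the Lipschitz gradient $(\nabla W)^{-1}$.

For each $i\in U_c$, replace the smaller of $v_i$ and $\hat\mu_i$ by zero. Then (5.6) becomes the optimality system of this minimization, with $b_c$ perturbed by $O(\varepsilon)$. It follows that

$$v=V(v_g)+O(\varepsilon),\qquad\pi=\nabla W(v_g)+O(\varepsilon),\qquad\nabla W^*(\pi)=v_g+O(\varepsilon).\tag{5.7}$$

Define the bounded Lipschitz function

$$E:=W^*(\pi)-\beta\hat z\cdot\pi-b_g\cdot\hat z+\frac{\beta+\gamma}\beta\,W(\beta\hat z).$$

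By (5.5), $\xi\cdot\hat\sigma=O(\varepsilon)$. With (5.4) and (5.7), this gives

$$
\begin{aligned}
E'&=\xi\cdot(b_g-\gamma\pi)+\xi\cdot\big(-\beta\pi-b_g+(\beta+\gamma)\nabla W(\beta\hat z)\big)+O(\varepsilon)\\
&=-(\beta+\gamma)\,\xi\cdot\big(\nabla W(v_g)-\nabla W(\beta\hat z)\big)+O(\varepsilon)\\
&\le-\alpha|\xi|^2+C\varepsilon.
\end{aligned}\tag{5.8}
$$

(d) *Windows of small dissipation.* The set

$$\mathcal V:=\{v:\ v_i\big((Av)_i-b_i/\gamma\big)=0\ \text{ for all }i\in U\}$$

is finite, since the principal submatrices of $A$ are invertible. Let $\mathcal X$ be the set of pairs $(v,(Av)_c-b_c/\gamma)$ with $v\in\mathcal V$.

Divide the range of $s$ into *windows* of length one and a remainder of length less than one. The *dissipation* of a window is $D:=\int|\xi|^2ds$ over it. We claim that for every $\rho>0$ there is $\eta>0$ such that

$$\varepsilon\le\eta,\ D\le\eta\ \Longrightarrow\ |\xi|+\operatorname{dist}\big((v,\hat\mu),\mathcal X\big)<\rho\ \text{ on the whole window.}\tag{5.9}$$

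To see this, take a sequence of windows with $\varepsilon\to0$ and $D\to0$, translated to $[0,1]$. Along a subsequence, $(\hat z,v,\hat\mu)$ converges uniformly, and in the limit $\xi=0$. By (5.4) the limit $\hat z$ is constant. Then $v_g=\beta\hat z$ is constant, and so are $v$, $\pi$ and $\hat\mu$, by (5.7) and (5.6).

Let $i\in U_g$. If the limit $\hat z_i$ is zero, so is $v_i$. Otherwise, (5.5) shows that $\hat\sigma_i$ eventually vanishes on the window, and (5.4) gives $\gamma\pi_i=b_i$ in the limit. Together with (5.6), this puts the limit $(v,\hat\mu)$ in $\mathcal X$, and (5.9) follows.

(e) *Good windows.* Fix $\rho>0$ smaller than half the distance between any two distinct points of $\mathcal X$, and smaller than the modulus of every nonzero coordinate of these points. Require also $2\|\omega\|e^\gamma\rho<c_0$. Let $\eta_1$ be given by (5.9), and take $\varepsilon\le\min(\eta_1,1/3)$. Call a window *good* if $D\le\eta_1$, and *bad* otherwise.

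On a run of consecutive good windows, $(v,\hat\mu)$ stays within $\rho$ of a single point of $\mathcal X$, by continuity. This point is not zero. Otherwise, on a window $R\le t\le eR$, the form $\omega$ would vary by at most $2\|\omega\|\rho(eR)^\gamma$, whereas by (5.2) it increases by at least $c_0R^\gamma$.

So one coordinate of $(\zeta,\mu)$ keeps a strict sign on the run, and the sign test applies.

(f) *Bad windows.* The quantity $E$ is a continuous function of $(v,\xi)$, and takes finitely many values on $\mathcal V\times\{0\}$. Enclose these values in an open set $\mathcal N\subset\mathbb R$ of measure at most $\alpha\eta_1/4$.

By (5.9) there is $\eta_2\le\eta_1$ such that, if $\varepsilon\le\eta_2$, then $E$ stays in $\mathcal N$ on every window with $D\le\eta_2$. We now fix $\varepsilon\le\eta_2$ so small that also $C\varepsilon\le\alpha\eta_2/2$ in (5.8).

Let $\Psi$ be a primitive of the indicator function of $\mathbb R\setminus\mathcal N$. Compare the values of $\Psi(E)$ at the two ends of a window.

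- If $D\le\eta_2$, they are equal.
- If $D>\eta_2$, then $E$ decreases by at least $\alpha D/2$, so $\Psi(E)$ does not increase.
- If $D>\eta_1$, then $\Psi(E)$ decreases by at least $\alpha\eta_1/2-\alpha\eta_1/4$.

Since $\Psi(E)$ is bounded, there are boundedly many bad windows, and hence boundedly many runs of good ones. The integers corresponding to a bad window, or to the remainder, form at most two short intervals. □

### 5.3. Proof of Proposition 4.6

If $P=0$, then $a_k=0$ and $\sigma_k=0$ by (5.1). So $\zeta$ is constant and $z$ is affine and nonnegative, and $\mathcal K$ is settled. Assume $P\ne0$.

It suffices to prove, for each unit vector $b$ and each $j<q$, that the conclusion holds when

$$\lambda_k=k^j(b+e_k),\qquad|e_k|\le\varepsilon_b,\qquad\mathcal K\subset\{1,2,\dots\},\tag{5.10}$$

for some $\varepsilon_b>0$ and for both matrices $A$ and $SAS$. Indeed, finitely many balls of center $b$ and radius $\varepsilon_b/2$ cover the unit sphere. For small enough $\varepsilon$, Lemma A.2 and the symmetries reduce the general case to boundedly many instances of (5.10), with $b$ among these centers.

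Choose $\varepsilon_b\le1$ so that $3\varepsilon_b$ is admissible in Lemma 5.2 for both matrices, for the vectors $b$ and $Sb$, and for all exponents less than $q$. By that lemma we need only treat a short interval on which (5.2) holds.

Split it into boundedly many pieces on each of which $k^j$ varies by a factor of at most $1+\varepsilon_b$. After division by the smallest value of $k^j$, we have on such a piece

$$|\lambda_k-b|\le3\varepsilon_b,\qquad\omega_k-\omega_{k-1}\ge c_0.$$

Let $\tau$ minimize $|\omega_k|$ on the piece. Then

$$2|\omega_k|\ge|\omega_k-\omega_\tau|\ge c_0|k-\tau|.$$

Move $\tau$ to the origin and reflect the part to its left. Up to discarded endpoints, we obtain at most two intervals of positive integers on which

$$|(\zeta_k,\mu_k)|\ge c_2k,\qquad|(\zeta_k,\mu_k)-(\zeta_{k-1},\mu_{k-1})|\le C,\tag{5.11}$$

with $c_2>0$ depending only on $A$ and $b$.

Apply Lemma 5.2 once more, now with $j=0$. It remains to treat short intervals, contained in some $[R,2R]$, on which (5.11) holds. Split each of them into boundedly many pieces of diameter at most $c_3R$, with $c_3$ small in terms of $c_2$, $C$ and $\#U$. By (5.11), a coordinate of largest modulus at the start of a piece keeps a strict sign throughout it. The sign test ends the proof. □

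## 6. Examples

### 6.1. Long homotopy paths

*Proof of Theorem 2.4.* (a) *The problem.* Take $T=1$. We first generate powers of $h$ from data that do not depend on $h$. Set $w^0:=t$, and for $0\le l<2d-2$ introduce uncontrolled states $s^l$ by

$$\dot s^l=2w^l,\qquad s^l(0)=0,\qquad w^{l+1}:=tw^l-s^l.$$

Each $w^l$ is affine in these states, with coefficients polynomial in $t$. If $w^l_k=h^lt_k$, the Euler scheme gives $s_k^l=h^lt_k(t_k-h)$, and so $w_k^{l+1}=h^{l+1}t_k$. Thus $\chi_j:=30^{1-j}w^{2j-2}$ has the nodal values

$$\chi_{j,k}=\varepsilon_jt_k,\qquad\varepsilon_j:=(h^2/30)^{j-1},\qquad1\le j\le d.$$

The controls are $u_{j,i}$, with $1\le j\le d$ and $i\in\{1,2,4\}$. Let $(\kappa_1,\kappa_2,\kappa_4):=(1,-3,2)$ and $u_{0,i}:=0$. For $\theta\in[0,30]$, consider

$$
\left\{\begin{array}{l}
\text{Minimize }\ \frac12\int_0^1|u|^2dt+\frac12|y(1)|^2\quad\text{subject to}\\[2pt]
\dot y_j=\sum_i(u_{j,i}+\kappa_iu_{j-1,i})\quad(1\le j\le d),\qquad y(0)=(\theta,0,\dots,0),\\[2pt]
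u_{j,i}+i\chi_j\ge0.
\end{array}\right.
$$

Here $c_u$ is minus the identity and large constant controls are strictly feasible, so (A4) holds.

(b) *Optimality conditions.* Let $p\in\mathbb R^d$ be the final value of the discrete state $y$. Put $p_{d+1}:=0$ and $P_{j,i}:=p_j+\kappa_ip_{j+1}$. The solution satisfies

$$u_{j,i,k}=-\min(P_{j,i},\,i\varepsilon_jt_k).\tag{6.1}$$

Let $F_{j,i}$ be a primitive of the nondecreasing, $1$-Lipschitz function $P\mapsto h\sum_{k<N}\min(P,i\varepsilon_jt_k)$. The state equation becomes

$$\nabla\Phi(p)=(\theta,0,\dots,0),\qquad\Phi(p):=\tfrac12|p|^2+\sum_{j,i}F_{j,i}(P_{j,i}).$$

Since $1+\sum_i(1+|\kappa_i|)^2=30$, for all $p,p'$ we have

$$\nabla\Phi(p)-\nabla\Phi(p')=Q(p-p'),\tag{6.2}$$

for some symmetric matrix $Q$ with eigenvalues in $[1,30]$. In particular $p$ is continuous in $\theta$, it vanishes at $\theta=0$, and $p_1\ge1$ at $\theta=30$.

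(c) *Each level makes the next one oscillate.* Let $j<d$, and suppose that $p_j=\varepsilon_jhx$ with $0\le x\le N$. Set $p':=(p_1,\dots,p_j,0,\dots,0)$. Since $F_{l,i}'(0)=0$, we have $\partial_l\Phi(p')=0$ for $l>j+1$. Since $\sum_i\kappa_i=0$,

$$\partial_{j+1}\Phi(p')=-\varepsilon_jh^2\,\Omega(x),\qquad\Omega(x):=\sum_{k\ge0}\big[(x-k)_+-3(x-2k)_++2(x-4k)_+\big].$$

The slope of $\Omega$ on $(l,l+1)$ is $l-3\lfloor l/2\rfloor+2\lfloor l/4\rfloor$, which runs periodically through $0,1,-1,0$. So $\Omega=0$ at $x=0,4,8,\dots$ and $\Omega=1$ at $x=2,6,10,\dots$

The last $d-j$ rows of (6.2) give $p_{j+1}=\varepsilon_jh^2\Omega(x)\,\vartheta$, where $\vartheta\ge1/30$ is a diagonal entry of the inverse of a principal submatrix of $Q$. Therefore

$$p_{j+1}=0\ \text{ if }x\in4\mathbb Z,\qquad p_{j+1}\ge\varepsilon_{j+1}\ \text{ if }x\in2+4\mathbb Z.\tag{6.3}$$

(d) *Counting.* Call a range of $\theta$ a *$j$-sweep* if $p_j=0$ at one end and $p_j\ge\varepsilon_j$ at the other. The whole range $[0,30]$ is a $1$-sweep.

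Traverse a $j$-sweep from the end where $p_j=0$, and mark the first passages of $p_j/(\varepsilon_jh)$ through $0,2,\dots,2\lfloor N/2\rfloor$. By (6.3), consecutive marks delimit $(j+1)$-sweeps. Hence there are $\lfloor N/2\rfloor^{d-1}$ $d$-sweeps with disjoint interiors.

In a $d$-sweep, consider the first passage of $p_d$ through $\varepsilon_dt_k$, for $1\le k\le N-1$. By (6.1), the nonnegative slack $u_{d,1,k}+\varepsilon_dt_k$ is positive before this interior point and zero at it. So the slack is not affine near the point. Each $d$-sweep thus contains $N-1$ distinct breakpoints.

(e) *Pure state constraints.* Replace the constraints by $z_{j,i}\ge0$, where $\dot z_{j,i}=u_{j,i}+i\chi_j$ and $z_{j,i}(0)=0$. The controls (6.1) remain feasible.

For fixed $(j,i)$, the former multipliers $\mu_k=(P_{j,i}-i\varepsilon_jt_k)_+$ are nonincreasing in $k$. With $\mu_N:=0$, set $h\nu_k:=\mu_{k-1}-\mu_k\ge0$ for $1\le k\le N$. If $\nu_k>0$, the former constraint is active at the nodes $0,\dots,k-1$, so $z_{j,i,k}=0$. Moreover $h\sum_{l>k}\nu_l=\mu_k$, so stationarity is preserved. By strict convexity, (6.1) is the solution of the new problem. □

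### 6.2. Variable steps

The constant step in Theorem 2.2 cannot be replaced by a bound on the ratio of consecutive steps. Fix any $\rho>1$ and $0<\kappa<\min(1,\rho-1)$, and consider

$$\text{Minimize }\ y(1)+\tfrac12\int_0^1u^2dt,\qquad\dot y=u+(2+\kappa)t,\quad y(0)=0,\quad y\ge t^2.$$

The solution $u=-\kappa t$ consists of a single boundary arc, with multiplier density $\kappa>0$.

Take $N$ even, and let the steps $h_k$ alternate as $h,\rho h,h,\rho h,\dots$ The discrete constraint reads

$$\sum_{l<k}h_lu_l\ge\sum_{l<k}h_lb_l,\qquad b_l:=h_l-\kappa t_l.$$

On each pair of steps, let $u$ be the weighted mean of the two values of $b$. The constraint is then active at the even nodes. It holds strictly at the odd nodes, because $b_{2l+1}-b_{2l}=(\rho-1-\kappa)h>0$.

This control exceeds $-1$, is nonincreasing, and decreases only at active nodes. It therefore satisfies the optimality conditions of this convex problem. The discrete solution has $N$ junctions.

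### 6.3. Smooth data

Analyticity cannot be replaced by $C^\infty$ regularity. Let $\psi\le0$ be a $C^\infty$ function whose zeros are $0$ and the points $2^{-l}$, $l\ge0$. Minimize $\int_0^1u^2dt$ subject to $\dot y=u$, $y(0)=0$ and $y\ge\psi(t)$. The discrete solution is $u=0$, and for $N=2^l$ it has $2(l-1)$ junctions.

## Appendix A. Approximation by polynomials and monomials

We write $D\mathsf X_k:=(\mathsf X_{k+1}-\mathsf X_k)/h$.

**Lemma A.1.** *Let $\mathcal K$ have diameter at most $\eta/h$. Let $Q$ be a vector polynomial none of whose components changes sign on $\mathcal K$. Suppose that*

$$|D\mathsf X_k-Q(k)|\le C_1|\mathsf X_k|+\eta|Q(k)|\quad\text{whenever }k,k+1\in\mathcal K.$$

*If $\eta$ is small, there is a polynomial $P$ with $DP=Q$ and $|\mathsf X_k-P(k)|\le C\eta|P(k)|$ on $\mathcal K$. The constant $C$ and the required smallness depend only on $C_1$ and the dimension.*

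*Proof.* Let $k_*$ minimize $|\mathsf X_k|$ on $\mathcal K$, and define $P$ by $DP=Q$ and $P(k_*)=\mathsf X_{k_*}$. Fix $k\in\mathcal K$, and let $\Sigma$ be the sum of $h|Q(l)|$ over the steps between $k_*$ and $k$. By the sign condition, $\Sigma\le C|P(k)-\mathsf X_{k_*}|$.

Let $R$ be the maximum of $|\mathsf X_l|$ between $k_*$ and $k$. Summation gives $R\le|\mathsf X_{k_*}|+2\Sigma+C_1\eta R$, so that $R\le2|\mathsf X_{k_*}|+4\Sigma$. Summing again and using $|\mathsf X_{k_*}|\le|\mathsf X_k|$, we find

$$|\mathsf X_k-P(k)|\le C_1\eta R+\eta\Sigma\le C\eta\big(|\mathsf X_k|+|P(k)|\big).$$

For small $\eta$ this implies the claim. □

*Proof of Proposition 4.4.* Put $\mathsf X^l:=(\lambda^0,\dots,\lambda^l)$. We show by descending induction on $l$ that, for any prescribed relative accuracy, $\mathsf X^l$ is approximated by polynomials of degree at most $q-1-l$ on boundedly many intervals. Since $h\,\#\mathcal K\le1$, we can always arrange that these intervals have diameter at most $\eta/h$.

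For $l=q-1$, (4.6) gives $|D\mathsf X^{q-1}|\le C|\mathsf X^{q-1}|$, and Lemma A.1 applies with $Q=0$.

Suppose that $\mathsf X^{l+1}=(\mathsf X^l,\lambda^{l+1})$ is approximated by $(P,Q)$ with relative accuracy $\eta/2$. Split the interval according to the signs of $|P|^2-|Q|^2$ and of the components of $Q$.

- Where $|P|\ge|Q|$, we already have $|\mathsf X^l-P|\le\eta|P|$.
- Where $|P|<|Q|$, we have $|\lambda^{l+1}-Q|\le\eta|Q|$. By (4.6), $D\mathsf X^l=(0,\dots,0,\lambda^{l+1})+O(|\mathsf X^l|)$. So Lemma A.1 applies with the polynomial $(0,\dots,0,Q)$.

Since $\eta$ is arbitrary, the induction is complete. □

**Lemma A.2.** *Let $P\ne0$ be a vector polynomial of degree less than $q$, and let $0<\varepsilon<1$. Any interval splits into single points and intervals on which*

$$P(k)=w|k-\tau|^j(b+e_k),\qquad w>0,\quad|b|=1,\quad|e_k|\le\varepsilon,$$

*where $0\le j<q$ and $\tau$ is an integer outside the piece. The number of pieces is bounded in terms of $q$, $\varepsilon$ and the dimension.*

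*Proof.* Let $\mathcal R$ consist of $0$ and, for each complex root of a nonzero component of $P$, an integer nearest to its real part. Remove the points of $\mathcal R$, and cut at the midpoints between consecutive ones.

On the real convex hull of a piece, let $\tau$ be the nearest point of $\mathcal R$ and $t\ge1$ the distance to it. Every root is at distance at least $t-\frac12\ge t/2$, so $|P'|\le2q|P|/t$. By Gronwall's lemma, any range of $\log t$ of bounded length splits into boundedly many pieces on which the conclusion holds with $j=0$.

Now expand $P$ in powers of $k-\tau$. The ratio of the norms of two nonzero terms lies in $[\varepsilon/q,\,q/\varepsilon]$ only on a range of $\log t$ of bounded length. There are at most $q^2$ such ranges, and we have just treated them. On each remaining range, one fixed term exceeds every other by the factor $q/\varepsilon$, and this term gives the required form. □
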